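\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ress}{\rho_{\mathrm{ess}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{\LARGE \bf Arbitrarily fast and finite-time consensus via\\ agent-dependent memory of local averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that repeatedly average the states of their neighbors can agree sooner if they remember the past. In the memory of local averages (MLA) model of Bhaskar et al., all agents combine their two latest local averages with a common weight. On undirected networks that satisfy a spectral condition, this lowers the convergence factor from the DeGroot value $\rho$ to $\sqrt{1+\rho}-1$. We give each agent its own constant weights, designed offline from the row-stochastic adjacency matrix, which is left unchanged. The network needs a globally reachable node and may be directed or periodic. We show that combining the $N$ latest local averages drives the convergence factor to zero polynomially in $N$, and that for a nonsingular adjacency matrix the decay cannot be faster than polynomial. If the agents also use their own two latest states, then one stored number per agent suffices to assign all non-dominant eigenvalues, and $n$ agents reach exact consensus within $2n-1$ steps.
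\end{abstract}

\section{Introduction}

Distributed averaging lets a network of agents agree on a value through local exchanges alone. In the model of DeGroot \cite{degroot}, each agent replaces its state by a weighted mean of the states of its neighbors, which we call its local average. The disagreement then decays by a factor $\rho$ per step, where $\rho$ is the essential spectral radius of the adjacency matrix $A$. Muthukrishnan et al.\ \cite{muthu} lowered this factor by mixing in the previous state of the agent.

We start from the Memory of Local Averages (MLA) model of Bhaskar et al.\ \cite{mla}, in which each agent mixes its current and previous local averages. Their main theorem concerns a symmetric primitive $A$ with eigenvalues $1>\lambda_2\ge\dots\ge\lambda_n$ such that $\lambda_n<0$ and $\lambda_2\le|\lambda_n|/3$. It states that MLA attains the factor $\sqrt{1+\rho}-1$, which is smaller than that of both earlier models.

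We improve this result by letting the mixing weights depend on the agent. The matrix $A$ remains prescribed and the weights remain constant in time. Symmetry, primitivity and the eigenvalue conditions are replaced by the existence of a globally reachable node, which is necessary for consensus. There are two consequences.

First, agents that use nothing but their $N$ latest local averages can attain the factor $O(N^{-1/(2n^2)})$ and still converge to the DeGroot consensus value (Theorem~\ref{thm:upper}). Every positive convergence factor can therefore be beaten. For nonsingular $A$ the factor is also $\Omega(N^{-6n^2})$, so the memory required is polynomial in the inverse of the factor (Theorem~\ref{thm:lower}). The implied constants depend on $A$.

Second, if the agents also use their own two latest states, one step of memory suffices to assign all non-dominant eigenvalues (Theorem~\ref{thm:finite}). The factor can then be made zero, with the same storage as MLA, and consensus is exact within $2n-1$ steps. Without memory this is impossible in general (Lemma~\ref{lem:nomemory}).

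Consensus can be accelerated by redesigning the network weights \cite{xiao} or by adding memory \cite{oreshkin,pasolini}; see \cite{bullo} for background. For connected undirected networks, weights common to all agents and one step of memory, the optimal factor is
\begin{equation}\label{eq:hb}
\frac{\sqrt{1-\lambda_n}-\sqrt{1-\lambda_2}}{\sqrt{1-\lambda_n}+\sqrt{1-\lambda_2}} .
\end{equation}
This was shown by Yi, Chai and Zhang \cite{yi} and, for a class that contains MLA, by Dai, Yi and Chai \cite{dai}. Longer memory does not improve Eq.~(\ref{eq:hb}) in the worst case over a spectral interval \cite{sarlette,yi,dai}, although it does on some graphs, such as stars \cite{yi,dai}. Linear finite-time consensus has been obtained with time-varying weights \cite{kibangou,hendrickx}, by filtering a stretch of the trajectory whose length in general grows with $n$ \cite{sundaram,segarra}, and through the action of a leader \cite{parlangeli}.

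Our results are closest to decentralized control. Eigenvalue assignment by local compensators of unrestricted order is classical \cite{wangdavison,corfmat}, and low orders are known to suffice for generic plants \cite{ravi,wang}. Theorem~\ref{thm:finite} uses real compensators of order one and needs no genericity. Its proof adapts the nilpotent-Jacobian method of Drew et al.\ \cite{drew} and separates scales one at a time, in the spirit of Fisher and Fuller \cite{fisher}. Theorem~\ref{thm:upper} is related to stabilization by stable compensators, whose existence is governed by parity conditions in the centralized case \cite{youla} and, under connectivity hypotheses, in the decentralized case \cite{unyelioglu}. We borrow from that subject the idea of interpolating by functions without zeros, and obtain an explicit relation between memory and rate.

\section{The Agent-Dependent MLA Models}

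\subsection{Model formulation}

Consider $n\ge2$ agents with states $\bx(k)\in\mathbb{R}^n$ and a weighted adjacency matrix $A=[a_{ij}]$. The network has an edge $i\to j$ when $a_{ij}>0$. The local averages are $\mathbf{z}(k)=A\bx(k)$, and we write $L=I-A$.

\begin{assumption}\label{as:stoch}
The entries of $A$ are non-negative and $A\one=\one$.
\end{assumption}

The \emph{MLA model of depth $N$} is
\begin{equation}\label{eq:deep}
x_i(k+1)=\sum_{m=1}^{N}\gamma_{im}\,z_i(k+1-m),\qquad k\ge0,
\end{equation}
with real weights satisfying $\sum_m\gamma_{im}=1$, and with $\bx(k)=\bx(0)$ for $k<0$. The model of \cite{mla} is the case $N=2$ with $\gamma_{i1}=\gamma$ for all $i$.

The \emph{extended MLA model} is
\begin{align}
x_i(k+1)={}&\gamma_i z_i(k)+\delta_i z_i(k-1)\nonumber\\
&+\alpha_i x_i(k)+\beta_i x_i(k-1),\qquad k\ge1,\label{eq:ext}
\end{align}
with real weights satisfying $\gamma_i+\delta_i+\alpha_i+\beta_i=1$. It is started by one relaxed DeGroot step,
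\begin{equation}\label{eq:start}
x_i(1)=(1-\omega_i)x_i(0)+\omega_i z_i(0).
\end{equation}
Besides its current state, agent $i$ stores only the number $\delta_i z_i(k-1)+\beta_i x_i(k-1)$. The models of \cite{degroot,muthu,mla} are special cases with common weights.

\subsection{Augmented system}

Both models have the form
\begin{equation}\label{eq:general}
\bx(k+1)=\sum_{m=1}^N C_m\bx(k+1-m),\qquad \sum_{m=1}^N C_m\one=\one,
\end{equation}
with $N=2$ for the extended model. The stacked state $[\bx(k);\dots;\bx(k-N+1)]$ evolves under the block companion matrix $\hat A$ with first block row $[C_1,\dots,C_N]$, and $\hat A\one=\one$. The \emph{convergence factor} $\ress(\hat A)$ is the largest modulus among the $nN-1$ eigenvalues that remain when one copy of the eigenvalue $1$ is removed.

\begin{lemma}\label{lem:char}
Let $\Phi(\xi_1,\dots,\xi_n)=\det(I-\diag(\xi)A)$.
\begin{enumerate}[(i)]
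\item For Eq.~(\ref{eq:deep}), put $F_i(s)=\sum_m\gamma_{im}s^m$. Then
\begin{equation}\label{eq:chardeep}
\det(I-s\hat A)=\Phi(F_1(s),\dots,F_n(s)).
\end{equation}
The $F_i$ range over all real polynomials of degree at most $N$ with $F_i(0)=0$ and $F_i(1)=1$.
\item For Eq.~(\ref{eq:ext}), put $\theta_i=1+\beta_i+\delta_i$ and $f_i=\gamma_i+\delta_i$. Then $\det((1+t)I-\hat A)=\det M(t)$, where
\begin{equation}\label{eq:M}
\begin{split}
M(t)&=\diag\big(t(t+\theta_i)\big)+Q(t)L,\\
Q(t)&=\diag(\gamma_it+f_i).
\end{split}
\end{equation}
Each triple $(\theta_i,\gamma_i,f_i)$ ranges over $\mathbb{R}^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
A block companion matrix satisfies $\det(\lambda I-\hat A)=\det(\lambda^NI-\sum_mC_m\lambda^{N-m})$. For (i), substitute $C_m=\diag(\gamma_{im})A$ and $s=1/\lambda$. For (ii), substitute $A=I-L$ and $\lambda=1+t$, and use
\[
\lambda^2-(\alpha_i+\gamma_i)\lambda-(\beta_i+\delta_i)=(\lambda-1)(\lambda+\beta_i+\delta_i).
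\]
\end{proof}

\section{Convergence Guarantees and Consensus Value}

\subsection{Networks with a globally reachable node}

\begin{assumption}\label{as:root}
Some node can be reached from every other node by a directed path.
\end{assumption}

\textit{Remark:} Under Assumption~\ref{as:stoch}, this is equivalent to $1$ being a simple eigenvalue of $A$ \cite{bullo}. Exactly one strongly connected component, denoted by $R$, then has no outgoing edge. The vector $\bw$ with $\bw^TA=\bw^T$ and $\bw^T\one=1$ is positive on $R$ and zero elsewhere. If Assumption~\ref{as:root} fails, $A$ fixes a non-constant vector. That vector is an equilibrium of both models, so no choice of weights gives consensus.

\begin{lemma}\label{lem:conv}
If $\ress(\hat A)<1$, every solution of Eq.~(\ref{eq:general}) tends to a multiple of $\one$, with error $O(r^k)$ for every $r>\ress(\hat A)$. If $\ress(\hat A)=0$ in the extended model, then $\bx(k)$ equals its limit for all $k\ge2n-1$.
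\end{lemma}

\begin{proof}
The eigenvalue $1$ of $\hat A$ is simple with eigenvector $\one$, so the first claim follows from the Jordan form. In the second case $(\hat A-I)\hat A^{2n-1}=0$ by the Cayley--Hamilton theorem. Hence $[\bx(2n);\bx(2n-1)]=\hat A^{2n-1}[\bx(1);\bx(0)]$ is fixed by $\hat A$.
\end{proof}

\subsection{Special case of periodic networks}\label{sec:ring}

Periodic networks have no self-loops. The absence of short cycles limits what local averages alone can do.

\begin{lemma}\label{lem:girth}
Under Assumption~\ref{as:stoch}, suppose that every directed cycle has length at least $g\ge2$. Then every MLA model of depth $N$ has $\ress(\hat A)\ge(nN-1)^{-1/(g-1)}$.
\end{lemma}

\begin{proof}
The principal minors of $A$ of sizes $1,\dots,g-1$ vanish, so Eq.~(\ref{eq:chardeep}) gives $\det(I-s\hat A)=1+O(s^g)$. Taking logarithms shows that $\hat A^{g-1}$ has trace zero. Thus $1\le(nN-1)\ress(\hat A)^{g-1}$.
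\end{proof}

As an illustration, take the four-node ring used in \cite{mla}, with weight $1/2$ on each neighbor. Here Eq.~(\ref{eq:hb}) equals $3-2\sqrt2\approx0.17$. In the model of depth $N$, choose
\[
F_1=F_3=s,\qquad F_2=F_4=\frac{1-(1-s)(1+s/N)^N}{s}.
\]
Then $\Phi=1-F_1F_2=(1-s)(1+s/N)^N$. Hence $\ress(\hat A)=1/N$, which is optimal up to a factor of $4$ by Lemma~\ref{lem:girth}.

In the extended model, let agents $1$ and $3$ perform DeGroot updates, and let
\begin{align*}
x_2(k+1)&=\tfrac12\big(x_2(k)+z_2(k)\big),\\
x_4(k+1)&=\tfrac12\big(x_4(k)+z_4(k)\big)\\
&\quad+\tfrac14\big(z_4(k-1)-x_4(k-1)\big).
\end{align*}
Direct computation gives $\det(\lambda I-\hat A)=\lambda^7(\lambda-1)$. With $\omega=(1,\frac56,1,\frac12)$, every agent holds the exact average of the initial states for all $k\ge4$. Sections~\ref{sec:deep} and~\ref{sec:finite} show that polynomial decay and finite-time consensus are available on every network satisfying Assumptions~\ref{as:stoch} and~\ref{as:root}.

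\subsection{Value of convergence}

\begin{lemma}\label{lem:value}
Let Assumptions~\ref{as:stoch} and~\ref{as:root} hold, and let $\ress(\hat A)<1$.
\begin{enumerate}[(i)]
\item If $F_i'(1)=1$ for all $i$, the consensus value of Eq.~(\ref{eq:deep}) is $\bw^T\bx(0)$.
\item Suppose that $f_i\ne0$ for all $i\in R$, and let $\bv$ be supported on $R$ with $\bv^T\one=1$. Then there are $\omega_i$, independent of $\bx(0)$, for which the consensus value of Eqs.~(\ref{eq:ext})--(\ref{eq:start}) is $\bv^T\bx(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c$ be the consensus value. If $\by^T\sum_mC_m=\by^T$, then
\[
J(k)=\by^T\sum_{m=1}^NC_m\sum_{l=0}^{m-1}\bx(k-l)
\]
is conserved, because
\[
J(k+1)-J(k)=\by^T\sum_mC_m\big(\bx(k+1)-\bx(k+1-m)\big)=0.
\]

(i) Here $\sum_mC_m=\sum_mmC_m=A$. With $\by=\bw$ we get $J(0)=\bw^T\bx(0)$ and $J(k)\to c$.

(ii) Here $I-C_1-C_2=\diag(f_i)L$, so we may take $y_i=w_i/f_i$ on $R$ and $y_i=0$ elsewhere. With $\bh^T=\by^T(I+C_2)$, conservation of $J$ reads
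\begin{equation}\label{eq:J}
c\,\bh^T\one=\by^T\big(\bx(1)+C_2\bx(0)\big).
\end{equation}
This holds for arbitrary $\bx(0)$ and $\bx(1)$, and $\by\ne0$, so $\bh^T\one\ne0$.

No edge leaves $R$, so $\bh-(\bh^T\one)\bv$ is supported on $R$. Its entries sum to zero, and the kernel of the principal submatrix $L[R]$ is spanned by $\one$. Hence $\bh^T-(\bh^T\one)\bv^T=\mathbf{b}^TL$ for some $\mathbf{b}$ supported on $R$. Set $\omega_i=b_i/y_i$ on $R$ and $\omega_i=1$ elsewhere. Since $\bx(1)=\bx(0)-\diag(\omega_i)L\bx(0)$, the right side of Eq.~(\ref{eq:J}) becomes $(\bh^T-\mathbf{b}^TL)\bx(0)=(\bh^T\one)\bv^T\bx(0)$.
\end{proof}

\section{An Arbitrarily Fast Route to Consensus}\label{sec:deep}

\subsection{Convergence factor as a function of depth}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:stoch} and~\ref{as:root} hold, and put $D=2n^2$. There are constants $C$ and $N_0$, depending only on $A$, such that for every $N\ge N_0$ some MLA model of depth $N$ has
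\[
\ress(\hat A)\le C\,N^{-1/D}
\]
and converges to the consensus value $\bw^T\bx(0)$. If $A$ is symmetric and positive definite, the same holds with $D=2$.
\end{theorem}

\begin{proof}
The proof has three parts. We fix reference polynomials close to the DeGroot choice $F_i=s$. We replace them, one agent at a time, by entire functions for which $\Phi$ vanishes only at $s=1$. Finally we truncate.

\textit{Part 1}: The polynomial $\Phi_n=\Phi$ is nonzero and affine in each variable. For $j=n,\dots,1$, define a nonzero polynomial $\Phi_{j-1}$ in $\xi_1,\dots,\xi_{j-1}$ as follows. If $\Phi_j$ depends on $\xi_j$, call $j$ \emph{active} and put $\Phi_{j-1}=\partial\Phi_j/\partial\xi_j$. Otherwise put $\Phi_{j-1}=\Phi_j$. Thus $\Phi_0$ is a nonzero constant.

Let $G_i(s)=s+\tau_is(1-s)^2$ with $\tau_i\in(0,1)$. As the $\tau_i$ vary, the point $(G_i(1/2))_i$ fills an open box. We can therefore fix them so that none of the polynomials
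\[
g_j(s)=\Phi_j(G_1(s),\dots,G_j(s))
\]
vanishes identically. Let $p_j$ be the monic polynomial whose roots are the roots of $g_j$ in $[0,1]$, with multiplicity. Then $\deg p_j\le3j$.

We claim that $p_n=s-1$. For $0\le s<1$ we have $0\le G_i(s)<1$, so $\diag(G_i(s))A$ has spectral radius below $1$ and $g_n(s)\ne0$. Near $s=1$ we have $g_n(s)=\det(I-sA)+O((1-s)^2)$, so $s=1$ is a simple root by Assumption~\ref{as:root}.

Define
\[
\mu_n=s(1-s)^2,\qquad \mu_{j-1}=p_{j-1}\mu_j\quad(j=n,\dots,1).
\]
All roots of these polynomials lie in $[0,1]$, and
\begin{equation}\label{eq:deg}
\deg\mu_0\le D+1,
\end{equation}
because $\deg\mu_0\le3+3n(n-1)/2$.

Now suppose that $A$ is symmetric and positive definite. Then $\Phi_j$ is $\pm\det A$ times the leading $j\times j$ minor of $A^{-1}-\diag(\xi)$. For $s\in[0,1]$ we have $A^{-1}-\diag(G_i(s))\succeq A^{-1}-I\succeq0$, and the kernel of $A^{-1}-I$ is spanned by $\one$. The proper leading minors are therefore positive, and $p_j=1$ for $j<n$. In this case Eq.~(\ref{eq:deg}) holds with $D=2$.

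\textit{Part 2}: Let $\mathcal E$ be the ring of entire functions that are real on $\mathbb{R}$ and bounded by $\exp(c(1+|s|^D))$ for some $c$. It contains the real polynomials, and it contains $e^{q}$ for every real polynomial $q$ of degree at most $D$. It is closed under division by a real polynomial whenever the quotient is entire. We write $F\equiv G\pmod\mu$ if $(F-G)/\mu$ is entire.

By induction on $j$ we construct $F_j\in\mathcal E$ and real polynomials $q_j$ of degree at most $D$ such that
\begin{equation}\label{eq:ind}
F_j\equiv G_j\!\!\pmod{\mu_j},\qquad \Phi_j(F_1,\dots,F_j)=\pm p_je^{q_j}.
\end{equation}
The second identity holds for $j=0$ with a constant $q_0$. If $j$ is not active, then $p_j=p_{j-1}$, and we take $F_j=G_j$ and $q_j=q_{j-1}$.

Let $j$ be active. The polynomial $g_j/p_j$ has no root in $[0,1]$, so it has a constant sign $\sigma$ there. Let $q_j$ be the Hermite interpolant of $\log(\sigma g_j/p_j)$ at the roots of $\mu_{j-1}$, counted with multiplicity. It is real, its degree is at most $D$ by Eq.~(\ref{eq:deg}), and
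\[
\sigma p_je^{q_j}\equiv g_j\pmod{\mu_{j-1}}.
\]
For $i<j$ the polynomial $\mu_{j-1}$ divides $\mu_i$, so $F_i\equiv G_i\pmod{\mu_{j-1}}$. Hence the function
\[
U=\sigma p_je^{q_j}-\Phi_j(F_1,\dots,F_{j-1},G_j)\in\mathcal E
\]
is divisible by $\mu_{j-1}=p_{j-1}\mu_j$. Put
\[
F_j=G_j+\frac{U}{\Phi_{j-1}(F_1,\dots,F_{j-1})}.
\]
The denominator is $\pm p_{j-1}e^{q_{j-1}}$, so $F_j\in\mathcal E$ and $F_j\equiv G_j\pmod{\mu_j}$. Since $\Phi_j$ is affine in $\xi_j$ with slope $\Phi_{j-1}$, we get $\Phi_j(F_1,\dots,F_j)=\sigma p_je^{q_j}$. This proves Eq.~(\ref{eq:ind}).

At the end of the induction, $F_i=s+s(1-s)^2H_i$ with $H_i\in\mathcal E$ for every $i$, and
\begin{equation}\label{eq:entire}
\Phi(F_1,\dots,F_n)=\pm(s-1)e^{q_n}.
\end{equation}

\textit{Part 3}: For $N\ge3$, let $\tilde F_i$ be obtained from $F_i$ by replacing $H_i$ with its Taylor polynomial of degree $N-3$ at the origin. Then $\tilde F_i$ is a real polynomial of degree at most $N$, with $\tilde F_i(0)=0$ and $\tilde F_i(1)=\tilde F_i'(1)=1$.

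By Cauchy's estimates, the Taylor remainder on $|s|=r$ is at most $2^{3-N}\max_{|s|=2r}|H_i|$. So there is $c>0$, independent of $N$, such that on every circle $|s|=r\ge2$,
\[
|\Phi(\tilde F)-\Phi(F)|\le2^{-N}e^{cr^D},\qquad |\Phi(F)|\ge e^{-cr^D}.
\]
The second bound comes from Eq.~(\ref{eq:entire}). Take $r=(N/(4c))^{1/D}$, which is at least $2$ for large $N$. Then $e^{2cr^D}=e^{N/2}<2^N$. By Rouch\'e's theorem, $\Phi(\tilde F)$ has exactly one zero in $|s|<r$, namely $s=1$. Lemma~\ref{lem:char} gives $\ress(\hat A)\le1/r$, and Lemma~\ref{lem:value}(i) gives the consensus value.
\end{proof}

By Lemma~\ref{lem:girth}, the directed ring requires $D\ge n-1$, so the exponent must depend on $n$. The same lemma excludes faster than polynomial decay on networks without self-loops. The next result does so for every nonsingular $A$.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:stoch} hold and let $\det A\ne0$. There is $c>0$, depending only on $A$, such that every MLA model of depth $N$ has $\ress(\hat A)\ge c\,N^{-6n^2}$.
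\end{theorem}

\begin{proof}
Write $\hat\rho=\ress(\hat A)$. By Eq.~(\ref{eq:chardeep}),
\[
|\Phi(F(s))|\le|1-s|\exp(nN\hat\rho|s|).
\]
The coefficient of $\xi_1\cdots\xi_n$ in $\Phi$ is $\pm\det A$. Hence $|\Phi(\xi)|\ge\frac12|\det A|\min_i|\xi_i|^n$ when $\min_i|\xi_i|$ is large enough. As $n\ge2$, there is $r_0\ge2$, depending only on $A$, with the following property. If
\begin{equation}\label{eq:range}
r\ge r_0\quad\text{and}\quad nN\hat\rho\,(1+r)\le1,
\end{equation}
then at each point of the circle $|s-1|=r$ some $i$ has $|F_i(s)/s|\le1/e$. Indeed, otherwise $\frac12|\det A|((r-1)/e)^n\le er$, which fails for large $r$.

Since $F_i(0)=0$ and $F_i(1)=1$, we can write
\[
F_i(s)/s=\prod_l\big(1-(s-1)/\zeta_{il}\big)
\]
with at most $N-1$ factors. Put $\eta_{il}=r/|\zeta_{il}|$ and
\begin{gather*}
T_i=\sum_l\log^+\eta_{il},\qquad S_i=\sum_l\min(\eta_{il},\eta_{il}^{-1}),\\
W_i=\sum_l\frac{\eta_{il}}{1+\eta_{il}}.
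\end{gather*}
Termwise comparison gives $W_i\le T_i+S_i$ and $S_i\le4r\,dW_i/dr$.

For $0\le\eta\le1$, the function $\log|1-\eta e^{\mathrm{i}\varphi}|$ has mean square $\frac12\sum_{m\ge1}\eta^{2m}/m^2\le\eta^2$. By the triangle inequality, $\log|F_i(s)/s|-T_i$ has root mean square at most $S_i$ on $|s-1|=r$. Under Eq.~(\ref{eq:range}), some $i$ has $\log|F_i(s)/s|\le-1$ on at least a fraction $1/n$ of this circle. For that $i$ we get $1+T_i\le\sqrt n\,S_i$, and so
\[
1+W_i\le(\sqrt n+1)S_i\le8\sqrt n\;r\,\frac{dW_i}{dr}.
\]

Every $W_i$ is nondecreasing in $r$. Therefore $\sum_i\log(1+W_i)$ has derivative at least $1/(8\sqrt n)$ with respect to $\log r$ while Eq.~(\ref{eq:range}) holds. This sum lies between $0$ and $n\log N$, so Eq.~(\ref{eq:range}) must fail at $r=2r_0N^{8n^{3/2}}$. It follows that $\hat\rho\ge N^{-1-8n^{3/2}}/(4nr_0)$. Finally, $1+8n^{3/2}\le6n^2$ for $n\ge2$.
\end{proof}

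\subsection{Comparison with common weights}

Depth alone does not produce Theorem~\ref{thm:upper}. This follows from an omitted-values argument of a kind that is standard in simultaneous stabilization \cite{blondel}.

\begin{lemma}\label{lem:common}
Under Assumption~\ref{as:stoch}, suppose that $A$ has an eigenvalue $\lambda\notin\{0,1\}$. Then $\ress(\hat A)$ is bounded away from zero over all MLA models, of any depth, with $F_1=\dots=F_n$.
\end{lemma}

\begin{proof}
Call the common polynomial $F$. Both $1-F$ and $1-\lambda F$ are factors of Eq.~(\ref{eq:chardeep}). In the disk $|s|<1/\ress(\hat A)$, therefore, $F$ omits $1/\lambda$ and takes the value $1$ only at $s=1$.

Suppose that $\ress(\hat A)\to0$ along a sequence of models. By Montel's theorem and $F(0)=0$, a subsequence converges locally uniformly to a holomorphic function on $\mathbb{C}\setminus\{1\}$. By the maximum principle it converges on all of $\mathbb{C}$. The limit is entire and fixes $0$ and $1$. By Hurwitz's theorem it omits $1/\lambda$, so it is transcendental, and it takes the value $1$ only at $s=1$. This contradicts Picard's great theorem.
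\end{proof}

\section{A Finite-Time Route to Consensus}\label{sec:finite}

\subsection{Assigning the spectrum with one step of memory}

Theorem~\ref{thm:lower} shows that local averages alone cannot give the factor zero when $A$ is nonsingular. The extended model can. Let $\mathcal P_d$ denote the affine space of real monic polynomials of degree $d$.

\begin{theorem}\label{thm:finite}
Let Assumptions~\ref{as:stoch} and~\ref{as:root} hold. For every $T\in\mathcal P_{2n-1}$, the extended MLA model has real weights for which
\[
\det(\lambda I-\hat A)=(\lambda-1)T(\lambda).
\]
Moreover, the weights in Eqs.~(\ref{eq:ext})--(\ref{eq:start}) can be chosen so that $\ress(\hat A)=0$ and, for every $\bx(0)$,
\[
\bx(k)=\big(\bw^T\bx(0)\big)\one\qquad\text{for all }k\ge2n-1.
\]
If the network is strongly connected, $\bw^T\bx(0)$ may be replaced by the arithmetic mean of the initial states.
\end{theorem}

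The proof rests on a scaling symmetry of Eq.~(\ref{eq:M}). For a set $V$ of agents, let $M_V$, $Q_V$ and $L[V]$ be the corresponding principal submatrices. For $\varepsilon\ne0$, the substitution
\begin{equation}\label{eq:scale}
(\theta_i,\gamma_i,f_i)\mapsto(\theta_i/\varepsilon,\ \gamma_i/\varepsilon,\ f_i/\varepsilon^2)
\end{equation}
turns $M_V(t)$ and $Q_V(t)$ into $\varepsilon^{-2}M_V(\varepsilon t)$ and $\varepsilon^{-2}Q_V(\varepsilon t)$. It is therefore enough to realize the polynomials whose roots are all close to $t=0$.

We call $V$ strongly connected if it induces a strongly connected subgraph; singletons qualify. We use the following standard facts. If from each agent of $V$ some path leaves $V$, then $A[V]$ has spectral radius below $1$, so $\det L[V]>0$ and $L[V]^{-1}=\sum_kA[V]^k\ge0$. In particular, $L[V]^{-1}$ is entrywise positive for every strongly connected $V\ne R$.

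If $f_u=0$ for an agent $u\in V$, then row $u$ of both $M_V$ and $Q_V$ is divisible by $t$. Let $M_V^u$ and $Q_V^u$ be the matrices obtained by dividing that row by $t$. The map from the remaining parameters to $\det M_V^u\in\mathcal P_{2|V|-1}$ is polynomial. We call a strongly connected set $V$ \emph{regular} if, for some $u\in V$ and some value of these parameters,
\begin{enumerate}[(a)]
\item $\det M_V^u=t^{2|V|-1}$,
\item the differential of this map is onto, and
\item $\gamma_u\ne0$, and $f_i\ne0$ for all $i\in V\setminus\{u\}$.
\end{enumerate}

\begin{lemma}\label{lem:block}
Let Assumptions~\ref{as:stoch} and~\ref{as:root} hold, let $V$ be regular, and put $K=L[V]$ and $d=2|V|$.
\begin{enumerate}[(i)]
\item If $V=R$, then for every $\chi\in\mathcal P_{d-1}$ there are parameters with all $f_i\ne0$ and $\det M_V=t\chi(t)$.
\item If $V\ne R$, there is a matrix polynomial $B(t;\chi,\varepsilon)$ of degree less than $d$ in $t$, smooth in $(\chi,\varepsilon)$ on an open set containing $\mathcal P_d\times\{0\}$, such that
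\begin{equation}\label{eq:B}
\begin{split}
B(t;\chi,0)&=\kappa\,tP,\\
B(0;\chi,\varepsilon)&=\varepsilon^{d-1}\chi(0)K^{-1}.
\end{split}
\end{equation}
Here $\kappa\ne0$ is a constant and $P$ is a constant, entrywise positive matrix. At the points of this open set with $\varepsilon\ne0$, there are parameters, smooth in $(\chi,\varepsilon)$, for which
\begin{equation}\label{eq:transfer}
\det M_V=\chi,\qquad M_V^{-1}Q_V=\frac{B}{\varepsilon^{d-1}\chi}.
\end{equation}
If $\chi(0)\ne0$, these parameters have all $f_i\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take as base point the parameters in the definition of regularity, together with $f_u=0$. There $\det M_V=t^d$. For all parameters,
\begin{equation}\label{eq:const}
\det M_V(0)=\det K\prod_{i\in V}f_i .
\end{equation}
For a monic $\chi$, put $\chi^\varepsilon(t)=\varepsilon^{\deg\chi}\chi(t/\varepsilon)$. This is polynomial in $\varepsilon$ and equals $t^{\deg\chi}$ at $\varepsilon=0$.

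(i) Here $\det K=0$, so $t^{-1}\det M_V$ always lies in $\mathcal P_{d-1}$. By (b), its differential at the base point with respect to the parameters other than $f_u$ is onto. The implicit function theorem solves $t^{-1}\det M_V=\chi^\varepsilon$ near the base point for all small $\varepsilon$ and $f_u$. Take both nonzero and apply Eq.~(\ref{eq:scale}). The other $f_i$ are nonzero by (c).

(ii) By (b), the variations of $\det M_V$ with $f_u=0$ held fixed span the polynomials of degree less than $d$ that vanish at $0$. By Eq.~(\ref{eq:const}) and (c), varying $f_u$ changes the constant term. So the map from the parameters to $\det M_V$ has a smooth right inverse near $t^d$ that sends $t^d$ to the base point.

Along this right inverse, consider $Z=\adj(M_V)Q_V$, which has degree less than $d$. Since $M_V(0)=Q_V(0)K$, we have $Z(0)=\det Q_V(0)\adj K=\det M_V(0)\,K^{-1}$. Thus
\[
Z(t;\chi)=\chi(0)K^{-1}+t\,Y(t;\chi)
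\]
for $\chi$ near $t^d$, where $Y$ is a matrix polynomial that is smooth in $\chi$.

At the base point $Z=t\adj(M_V^u)Q_V^u$. Moreover $M_V^u(0)=Q_V^u(0)K'$, where $K'$ is obtained from $K$ by adding $\theta_u/\gamma_u$ to the $(u,u)$ entry. Hence $Y(0;t^d)=\kappa P$, with $\kappa=\det Q_V^u(0)\ne0$ and $P=\adj K'$.

We check that $P$ is positive. This is clear if $|V|=1$, so let $V'=V\setminus\{u\}$ be nonempty. The matrix $K'$ is singular by (a), and its principal submatrix $L[V']$ is nonsingular. Its right null vector with $u$th entry $1$ has remaining entries $\sum_kA[V']^kA[V',u]$. These are positive because $V$ is strongly connected. The left null vector is positive for the same reason. Now $P$ is a multiple of the outer product of these two vectors, and $P_{uu}=\det L[V']>0$.

Finally, for arbitrary $\chi\in\mathcal P_d$ and small $\varepsilon\ne0$, evaluate the right inverse at $\chi^\varepsilon$ and apply Eq.~(\ref{eq:scale}). The determinant becomes $\chi$, and $Z$ becomes $\varepsilon^{-d}Z(\varepsilon t;\chi^\varepsilon)$. So Eqs.~(\ref{eq:B}) and~(\ref{eq:transfer}) hold with
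\[
B(t;\chi,\varepsilon)=\varepsilon^{d-1}\chi(0)K^{-1}+t\,Y(\varepsilon t;\chi^\varepsilon),
\]
which is also smooth at $\varepsilon=0$. The last claim follows from Eq.~(\ref{eq:const}).
\end{proof}

The next lemma is a consequence of the usual ear decomposition of a strongly connected digraph.

\begin{lemma}\label{lem:ear}
Every strongly connected set $V$ with $|V|\ge2$ contains an agent $u$ such that the strongly connected components of $V\setminus\{u\}$ can be listed as $V_1,\dots,V_\ell$ with the following properties. There are edges $u\to V_1$, $V_i\to V_{i+1}$ for $i<\ell$, and $V_\ell\to u$. There is no edge $V_j\to V_i$ with $j>i$.
\end{lemma}

\begin{proof}
Let $S$ be a maximal strongly connected proper subset of $V$. Some path leaves $S$, passes through distinct agents $u_1,\dots,u_r\in V\setminus S$, and returns to $S$. By maximality, $V=S\cup\{u_1,\dots,u_r\}$. Take $u=u_1$.

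The set $V\setminus\{u\}$ carries a walk through all its agents: follow $u_2,\dots,u_r$ and then tour $S$. List the components in the order in which this walk meets them. Consecutive components are joined by an edge, and a backward edge would merge components. As $V$ is strongly connected, some edge within $V$ enters $V_1$ and some edge within $V$ leaves $V_\ell$. The other end of each must be $u$.
\end{proof}

\begin{lemma}\label{lem:regular}
Under Assumptions~\ref{as:stoch} and~\ref{as:root}, every strongly connected set $V$ is regular.
\end{lemma}

\begin{proof}
We use induction on $|V|$. If $V=\{u\}$, then $M_V^u=t+\theta_u+\gamma_uL_{uu}$, and we take $\gamma_u=1$ and $\theta_u=-L_{uu}$. For $|V|\ge2$, take $u$ and $V_1,\dots,V_\ell$ from Lemma~\ref{lem:ear}. Each $V_i$ is regular by induction, and $V_i\ne R$ because an edge leaves it. We first compute $\det M_V^u$, and then bring in the components one at a time.

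\textit{Part 1}: Put $d_i=2|V_i|$. Give $V_i$ the parameters of Lemma~\ref{lem:block}(ii) for a pair $(\chi_i,\varepsilon_i)$, and write $B_i$, $\kappa_i$, $P_i$ for the associated objects. Put
\[
\gamma_u=\prod_i\varepsilon_i^{d_i-1},\qquad \psi=t+\theta_u+\gamma_uL_{uu}.
\]
Through $\theta_u$, the polynomial $\psi$ is a free element of $\mathcal P_1$. Let $A_{ij}$ be the block of $A$ with rows $V_i$ and columns $V_j$, where $V_0=\{u\}$.

The matrix $M_{V\setminus\{u\}}$ is block upper triangular, with diagonal blocks $M_{V_i}$ and off-diagonal blocks $-Q_{V_i}A_{ij}$. Expand its inverse as a finite Neumann series, take the Schur complement, and use Eq.~(\ref{eq:transfer}). This gives
\begin{gather}
\det M_V^u=\psi\chi_1\cdots\chi_\ell-E,\label{eq:schur}\\
E=\sum_{\mathcal I}\Big(\prod_{i\notin\mathcal I}\varepsilon_i^{d_i-1}\chi_i\Big)A_{0i_1}B_{i_1}A_{i_1i_2}\cdots B_{i_r}A_{i_r0}.\nonumber
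\end{gather}
The sum runs over the nonempty sets $\mathcal I=\{i_1<\dots<i_r\}\subseteq\{1,\dots,\ell\}$. The expression $E$ remains defined and smooth when some $\varepsilon_i$ vanish.

Fix $0\le j\le\ell$ and set $\varepsilon_{j+1}=\dots=\varepsilon_\ell=0$. Only the sets $\mathcal I$ that contain $j+1,\dots,\ell$ contribute, and $B_i=\kappa_itP_i$ for $i>j$. So $E=t^{\ell-j}E_j$, where $E_j$ is a polynomial of degree at most $d_1+\dots+d_j$ that depends only on $(\chi_i,\varepsilon_i)_{i\le j}$. We have $E_\ell=E$ and
\begin{gather}
E_{j+1}\big|_{\varepsilon_{j+1}=0}=tE_j\qquad(j<\ell),\label{eq:Estep}\\
E_j(0)=c_j\prod_{i\le j}\varepsilon_i^{d_i-1}\chi_i(0),\qquad c_j\ne0.\label{eq:Ezero}
\end{gather}
To see Eq.~(\ref{eq:Ezero}), note that by Eq.~(\ref{eq:B}) each $i\le j$ contributes the factor $\varepsilon_i^{d_i-1}\chi_i(0)$ whether or not $i\in\mathcal I$. What remains is $\prod_{i>j}\kappa_i$ times a sum of non-negative terms. The term with $\mathcal I=\{1,\dots,\ell\}$ is positive, because $L[V_i]^{-1}$ and $P_i$ are positive and $A_{01},A_{12},\dots,A_{\ell0}$ are nonzero.

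\textit{Part 2}: We temporarily allow $\psi$ to have higher degree. Put
\[
\nu_j=1+\sum_{i>j}(d_i-1),\qquad e_j=\nu_j+\sum_{i\le j}d_i,
\]
so that $e_{j+1}=e_j+1$, $\nu_\ell=1$ and $e_\ell=2|V|-1$. For $\psi\in\mathcal P_{\nu_j}$ define
\[
\Xi_j(\psi,\chi_1,\dots,\chi_j)=\psi\chi_1\cdots\chi_j-E_j\in\mathcal P_{e_j}.
\]
We claim that for each $j=0,\dots,\ell$ there are nonzero $\varepsilon_1,\dots,\varepsilon_j$ and a point $(\psi,\chi_1,\dots,\chi_j)$ in the domain of $\Xi_j$ at which
\begin{enumerate}[(1)]
\item $\Xi_j=t^{e_j}$,
\item the differential of $\Xi_j$, with the $\varepsilon_i$ fixed, is onto,
\item $\chi_i(0)\ne0$ for $i\le j$, and the complex roots of $\psi$ are simple and nonzero.
\end{enumerate}
For $j=0$, $E_0$ is the nonzero constant $c_0$, and we take $\psi=t^{\nu_0}+c_0$.

Suppose that the claim holds for some $j<\ell$. Since $d_{j+1}$ is even and at most $\nu_j$, the polynomial $\psi$ has a real monic factor $\chi_{j+1}$ of degree $d_{j+1}$. Put $\tilde\psi=t\psi/\chi_{j+1}\in\mathcal P_{\nu_{j+1}}$. By (3), $\tilde\psi$ has simple roots and is coprime to $\chi_{j+1}$, and $\chi_{j+1}(0)\ne0$.

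The Jacobian of the multiplication of two monic polynomials is, up to sign, their resultant. Near our point, the product $\tilde\psi\chi_{j+1}$ may therefore replace the pair $(\tilde\psi,\chi_{j+1})$ as a coordinate. Write this product as $t\phi+b$, with $\phi\in\mathcal P_{\nu_j}$ and $b\in\mathbb{R}$. At $\varepsilon_{j+1}=0$, Eq.~(\ref{eq:Estep}) gives
\[
\Xi_{j+1}=t\,\Xi_j(\phi,\chi_1,\dots,\chi_j)+b\,\chi_1\cdots\chi_j .
\]
At our point $\phi=\psi$ and $b=0$, so the value is $t^{e_{j+1}}$. The differential is onto: by (2), the first term supplies all polynomials of degree at most $e_j$ that vanish at $0$, and by (3), the second term supplies one that does not.

By the implicit function theorem, $\Xi_{j+1}=t^{e_{j+1}}$ has a nearby solution for every small $\varepsilon_{j+1}\ne0$. Surjectivity of the differential, the conditions $\chi_i(0)\ne0$ and the simplicity of the roots of $\tilde\psi$ are open conditions, so they persist. Evaluating the equation at $t=0$ gives
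\[
\tilde\psi(0)\chi_1(0)\cdots\chi_{j+1}(0)=E_{j+1}(0),
\]
which is nonzero by Eq.~(\ref{eq:Ezero}). So now $\tilde\psi(0)\ne0$, and the claim holds for $j+1$.

For $j=\ell$, all $\varepsilon_i$ are nonzero and $\psi\in\mathcal P_1$. By Eq.~(\ref{eq:schur}), $\Xi_\ell$ is then $\det M_V^u$ composed with a smooth choice of parameters. Hence (1) and (2) give (a) and (b). Property (c) follows from (3), Lemma~\ref{lem:block}(ii) and the definition of $\gamma_u$.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:finite}:} After the agents are ordered by strongly connected components, $M(t)$ is block triangular. So $\det M$ is the product of the $\det M_V$ over the components $V$. Factor $T(1+t)$ into real monic polynomials, one of degree $2|R|-1$ and one of degree $2|V|$ for each component $V\ne R$. This is possible because only one of these degrees is odd.

By Lemmas~\ref{lem:regular} and~\ref{lem:block}, each factor can be realized by its component. This gives $\det M=t\,T(1+t)$ with $f_i\ne0$ on $R$, and Lemma~\ref{lem:char}(ii) proves the first statement. For the others, take $T=\lambda^{2n-1}$ and apply Lemma~\ref{lem:conv} and Lemma~\ref{lem:value}(ii), with $\bv=\bw$ or, if the network is strongly connected, with $\bv=\one/n$. \hfill$\blacksquare$

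\medskip
Information crosses one edge per step, so averaging on a path takes at least $n-1$ steps. The bound $2n-1$ thus has the optimal order in the worst case.

\subsection{Comparison with the DeGroot and accelerated averaging models}

On a connected undirected network, an extended model with common weights has a convergence factor no smaller than Eq.~(\ref{eq:hb}) \cite{dai}. Indeed, suppose that its factor is $\hat\rho<1$. Each $\lambda_i$ with $i\ge2$ contributes a quadratic factor to $\det M$, whose value $f(1-\lambda_i)$ at $t=0$ lies between $(1-\hat\rho)^2$ and $(1+\hat\rho)^2$. Comparing $i=2$ with $i=n$ gives the bound. This covers the models of \cite{degroot,muthu,mla}, and the bound is positive unless $\lambda_2=\lambda_n$.

Theorem~\ref{thm:finite} therefore needs agent-dependent weights. It also needs its one step of memory.

\begin{lemma}\label{lem:nomemory}
Let Assumptions~\ref{as:stoch} and~\ref{as:root} hold with $A$ symmetric, and suppose that no agent is a neighbor of all the others. Then every extended model with $\beta_i=\delta_i=0$ for all $i$ has $\ress(\hat A)>0$.
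\end{lemma}

\begin{proof}
The update matrix is $I-\Gamma L$ with $\Gamma=\diag(\gamma_i)$. If $\ress(\hat A)=0$, then $\Gamma L$ has eigenvalues $0,1,\dots,1$. So does the symmetric matrix $L^{1/2}\Gamma L^{1/2}$, which must then be the orthogonal projection onto $\one^\perp$. Hence $L(I-\Gamma L)=0$, and $I-\Gamma L=\one\bv^T$ with $\bv^T\one=1$. Choose $j$ with $v_j\ne0$. Then $\gamma_ia_{ij}=v_j\ne0$ for all $i\ne j$, contrary to the hypothesis.
\end{proof}

\section{Conclusion}

Agent-dependent weights remove the spectral restrictions on acceleration by memory of local averages. On every row-stochastic network with a globally reachable node, local averages alone give an arbitrarily small convergence factor, with memory polynomial in its inverse. When the agents also use their own states, one stored number per agent gives exact consensus within $2n-1$ steps.

These gains require more design information than the model of \cite{mla}, which is tuned from one eigenvalue. Our weights depend on the whole matrix $A$ and may have either sign, and we give no bound on their size or on the transients. It remains open to obtain such bounds, and to close the gap between the exponents in Theorems~\ref{thm:upper} and~\ref{thm:lower}.

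\end{document}
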